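# How Close to Probability Does Negligibility Bring a Preadditive Confidence Relation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois and Fargier showed that a preadditive weak order on the events of a finite set is represented by a probability whenever it is compatible with orders of magnitude. We determine what survives of this theorem in their wider setting, where only strict confidence is transitive. The *distortion* of a relation is the best factor $D$ for which some probability satisfies $P(B)<D\,P(A)$ whenever $A$ is strictly more likely than a disjoint event $B$. On $n$ states, the worst distortion of a preadditive confidence relation is $\Theta(\sqrt n)$. The negligibility axiom removes the dependence on $n$. If at most $m$ states are pairwise tied, the worst distortion is $\Theta(\sqrt m)$ when the states form a weak order or an interval order, and $\Theta(m)$ when they form an arbitrary partial order. Under the weaker compatibility axiom we also determine the transition between these two rates. The bounds match up to absolute constants, which are very large in the upper bounds.

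## 1 Introduction

Since Kraft, Pratt and Seidenberg (1959) it has been known that de Finetti's axioms do not ensure a probabilistic representation on a finite set. The classical remedy is to add cancellation conditions (Scott, 1964), which have counterparts for partial relations (Fishburn, 1969; Alon and Lehrer, 2014). Nonmonotonic reasoning suggested another remedy, negligibility. It led to big-stepped probabilities (Snow, 1999; Benferhat et al., 1999), and to the representation of deductively closed beliefs by families of them (Dubois et al., 2004).

Dubois and Fargier (2004) organized these models around *CP-relations*. These are preadditive, but they may be incomplete and their indifference may be intransitive. Their Theorem 6 says that a complete and transitive CP-relation compatible with orders of magnitude is represented by a big-stepped probability. Their main intransitive model, discrimax likelihood, is refined by such a probability. One may therefore hope that negligibility always makes a CP-relation probabilistic.

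This paper shows that it does not, and measures the failure. We construct CP-relations that satisfy the negligibility axiom and disagree with every probability by an arbitrarily large factor. We then prove that no example is worse than ours by more than an absolute constant. The answer is governed by the ties among states, and it does not depend on the number of states.

The closest quantitative work concerns simple games. Our distortion is modelled on the critical threshold value of Gvozdeva et al. (2013). For $n$ players, Hof et al. (2018) bound that value by $n/4$ in general and by $\sqrt n\ln n$ for complete games. These results concern a single division into winning and losing sets, whereas a confidence relation makes comparisons at arbitrarily many scales. For CP-relations we know of no earlier bound of smaller order than $n$, the factor given by the uniform probability.

Section 2 fixes the setting and states the main theorem. Section 3 builds the examples. Section 4 proves the matching upper bounds.

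## 2 A Setting for Approximate Representation

### 2.1 CP-Relations and Basic Orders

Let $S$ be a finite set of states. For a relation $\succeq$ on $2^S$, write $\succ$ and $\sim$ for its asymmetric and symmetric parts. The axioms below are those of Dubois and Fargier (2004).

**Definition 1** *A CP-relation is a reflexive relation $\succeq$ on $2^S$ such that:*

- *$S\succ\emptyset$, and $S\succeq A\succeq\emptyset$ for all $A$;*
- *$\succ$ is transitive;*
- *$A\succeq B$, $A\subseteq A'$ and $B'\subseteq B$ imply $A'\succeq B'$;*
- *(preadditivity) if $A\cap(B\cup C)=\emptyset$, then $B\succeq C\iff A\cup B\succeq A\cup C$.*

The last two properties pass directly from $\succeq$ to $\succ$.

The *basic order* is the strict partial order on $S$ given by $t<s\iff\{s\}\succ\{t\}$. Negligibility and compatibility with orders of magnitude read as follows.

Axiom **NEG**: for pairwise disjoint $A,B,C$, if $A\succ B$ and $A\succ C$, then $A\succ B\cup C$.

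Axiom **COM**: if $B\neq\emptyset$ and each state of $B$ is below some state of $A$, then $A\succ B$.

NEG implies COM. Indeed, under the premise of COM each $t\in B$ is below a maximal state of $A\cup B$, which must lie in $A\setminus B$. So $A\setminus B\succ\{t\}$, and NEG yields $A\setminus B\succ B$.

**Definition 2** *Two distinct states are tied if neither is below the other. The width of the basic order is the largest number of pairwise tied states. The order has parallelism at most $\ell$ if it contains no two chains of $\ell+1$ states each such that every state of one is tied with every state of the other.*

Parallelism at most 1 defines interval orders, which include weak orders. This case arises naturally from the closeness axiom of Dubois and Fargier.

Axiom **CLO**: if $A\sim B$ and $A\succeq C$, then $A\sim B\cup C$.

**Proposition 1** *If a monotonic confidence relation, preadditive or not, is complete on singletons and satisfies NEG and CLO, then its basic order is an interval order.*

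**Proof.** Let $a<b$ and $c<d$, with both $a,b$ tied with both $c,d$. CLO gives $\{b\}\sim\{a,c\}$ and $\{d\}\sim\{a,c\}$, and then $\{a,c\}\sim\{b,d\}$. But monotonicity and NEG give $\{b,d\}\succ\{a,c\}$. ∎

Theorem 3 of Dubois and Fargier is stated for all complete basic relations, and should thus be read with this restriction.

### 2.2 Distortion

**Definition 3** *A probability $P$ agrees with $\succeq$ within a factor $D\ge1$ if*
$$P(B)<D\,P(A)\qquad\text{for all disjoint } A,B \text{ with } A\succ B.$$
*The distortion of $\succeq$ is the infimum of the factors achieved by some $P$.*

By preadditivity the inequality then holds for overlapping events too. Factor 1 means that $P$ respects every strict comparison. Big-stepped probabilities and discrimax likelihoods have distortion 1.

**Theorem 1** *Let $n,m,\ell$ be positive integers. In each class of CP-relations below, the supremum of the distortion lies between $\varphi/14$ and $10^{22}\varphi$.*

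| | Axiom | States and basic order | $\varphi$ |
|---|---|---|---|
| (a) | none, or NEG | at most $n$ states | $\sqrt n$ |
| (b) | NEG | weak order, or interval order, of width at most $m$ | $\sqrt m$ |
| (c) | NEG | any order of width at most $m$ | $m$ |
| (d) | COM | width at most $m$ and parallelism at most $\ell$ | $\sqrt{m\min(\ell,m)}$ |

*Each lower bound holds already for complete relations, and also for transitive ones.*

In rows (b)–(d) the number of states is unrestricted. In these rows, a relation that is both complete and transitive has distortion 1, by Theorem 6 of Dubois and Fargier. Giving up either property already produces the worst order of magnitude.

### 2.3 Cones of Comparisons

We encode comparisons by vectors of $\{-1,0,1\}^S$, as with the discrete cones of Fishburn (1996). Two vectors *clash* if both equal $1$ at some state. For vectors that do not clash, put
$$(u\oplus v)_s=\max(u_s+v_s,\,-1).$$

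**Definition 4** *A cone is a nonempty set $K\subseteq\{-1,0,1\}^S$ such that:*

- *(K1) $0\notin K$;*
- *(K2) if $v\in K$ and $u\ge v$ coordinatewise, then $u\in K$;*
- *(K3) if $u,v\in K$ do not clash, then $u\oplus v\in K$.*

By (K1) and (K2), every vector of a cone has an entry $1$.

**Proposition 2** *For a CP-relation, $K=\{1_A-1_B: A\succ B\}$ is a cone. Conversely, a cone containing every $1_{\{s\}}$ arises in this way from a complete CP-relation, and also from a transitive one.*

**Proof.** By preadditivity, whether $A\succ B$ holds depends only on $1_A-1_B$. Irreflexivity gives (K1) and monotonicity gives (K2).

For (K3), raise $v$ to $0$ wherever $u$ and $v$ both equal $-1$. This gives $v'\in K$ with $u+v'=u\oplus v$. Let $B=\{s:u_s=-1\text{ or }v'_s=1\}$. Then $1_B+u$ and $1_B-v'$ are indicators of events $A$ and $C$, and $A\succ B\succ C$. Hence $u+v'=1_A-1_C\in K$.

Conversely, define $A\succ B$ by $1_A-1_B\in K$. This relation is irreflexive, monotonic and preadditive. It is transitive because $1_A-1_B$ and $1_B-1_C$ never clash, and their $\oplus$-sum is $1_A-1_C$. The complete relation is "not $B\succ A$". The transitive one is "$A\succ B$ or $A=B$". Both satisfy Definition 1 and have strict part $\succ$. ∎

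## 3 Examples of Preadditive Relations Far from Every Probability

In all three examples, $S$ is partitioned into chains, and states of different chains are tied. For a chain $\Gamma=\{s_1<\dots<s_r\}$, put
$$\sigma_\Gamma(v)=\sum_{i=1}^r2^iv_{s_i}.$$
This has the sign of $v$ at the highest state of $\Gamma$ where $v$ is nonzero. It is increasing in $v$, and
$$\sigma_\Gamma(u\oplus v)\ge\sigma_\Gamma(u)+\sigma_\Gamma(v).$$

Call $v$ *plain* if $v\ne0$ and $\sigma_\Gamma(v)\ge0$ for every chain of the partition. The plain vectors form a cone, which is the discrimax rule for this partial order.

We shall enlarge this cone only by vectors having at least two entries $1$. Such vectors compare no two singletons, so the basic order remains the given union of chains. COM holds because the comparisons it requires are plain. Proposition 2 then supplies both a complete and a transitive relation.

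### 3.1 A Single Order of Magnitude

Let $S$ be the point set of a projective plane of order $q$, with each point forming its own chain. Let $K$ consist of the plain vectors and the vectors equal to $1$ on some line.

**Proposition 3** *$K$ is a cone, it satisfies NEG, and its distortion is at least $q^2/(q+1)$.*

**Proof.** Any two lines meet, so any two added vectors clash. Plain vectors are nonnegative here, so adding one preserves a line of ones. Thus $K$ is a cone.

An event containing a line beats every event disjoint from it. Any other event beats no nonempty event disjoint from it. NEG follows.

There are $n=q^2+q+1$ points and $n$ lines, and each point lies on $q+1$ lines. For any $P$, some line therefore has probability at most $(q+1)/n$. It beats its complement, which has probability at least $q^2/n$. ∎

The averaging is the familiar load computation for quorum systems (Naor and Wool, 1998). With $q=2$, it shows that seven tied states already admit a CP-relation that satisfies NEG and that no probability refines.

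For $m\ge196$, Bertrand's postulate gives a prime $q$ with $\sqrt m/4<q\le\sqrt m/2$. The plane has at most $m$ points, and its distortion exceeds $q-1\ge\sqrt m/14$. This proves the lower bounds in rows (a) and (b). Here and below the case $\varphi\le14$ needs no argument, since distortion is at least 1.

### 3.2 Chains of Bounded Length

Let $k=2h+1\ge3$. Take $k$ disjoint groups $R_j=\{s_{ij}:i\in\mathbb Z_k\}$, for $j\in\mathbb Z_k$. Split each group into $\lceil k/\ell\rceil$ chains of at most $\ell$ states. Put
$$A_i=R_i\cup\{s_{i,i+1},\dots,s_{i,i+h}\},\qquad B_i=R_{i-1}\cup\dots\cup R_{i-h}.$$
Say that $v$ has *type $i$* if $\sigma_\Gamma(v)\ge\sigma_\Gamma(1_{A_i}-1_{B_i})$ for every chain $\Gamma$. Let $K$ consist of the plain vectors and the vectors of some type.

**Proposition 4** *$K$ is a cone, it satisfies COM, and its distortion is at least $(k-1)/4$.*

**Proof.** A vector of type $i$ equals $1$ throughout $R_i$, because $\sigma_\Gamma$ must take its maximum on each chain of that group. It also has an entry $1$ in each of $R_{i+1},\dots,R_{i+h}$.

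Two vectors of the same type therefore clash. So do vectors of distinct types $i$ and $j$, since one index is among the $h$ successors of the other. The $\oplus$-sum of a plain vector and a vector of type $i$ has type $i$. This proves (K3), and (K1) and (K2) are immediate.

Each state lies in exactly $h$ of the $B_i$ and in at most two of the $A_i$. Summing $P(B_i)<D\,P(A_i)$ over $i$ gives $h<2D$. ∎

For row (d) we may assume $\ell\le m$ and $\varphi=\sqrt{m\ell}\ge14$. Take the largest odd $k\le\varphi/2$. The parallelism is at most $\ell$, and the width is
$$k\lceil k/\ell\rceil\le k^2/\ell+k\le m.$$
The distortion is at least $(\varphi-6)/8\ge\varphi/14$.

### 3.3 Long Chains with Full Negligibility

The previous example is only guaranteed to satisfy COM. A different construction reaches linear distortion under NEG.

Take $k\ge2$ *long* chains of $r$ states each, and one more state $s_0$ forming its own chain. Call a vector $v$

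- *spread* if $\sigma_\Gamma(v)>0$ for every long chain $\Gamma$;
- *full* if it equals $1$ at $s_0$ and throughout some long chain.

Let $K$ consist of the plain, spread and full vectors. The opposition between a whole row and a representative of every row is borrowed from quorum systems (Peleg and Wool, 1997).

**Proposition 5** *$K$ is a cone and satisfies NEG. If a probability agrees with it within a factor $D$, then*
$$k-1<D+kD^2/r.$$

**Proof.** (K1) and (K2) are immediate. For (K3), the $\oplus$-sum of a spread vector with a plain or spread vector is spread. A full vector clashes with every full vector at $s_0$, and with every spread vector on its chain of ones.

It remains to combine a plain vector $u$ with a vector $v$ equal to $1$ on $\Gamma\cup\{s_0\}$. If they do not clash, then $u\le0$ on this set. Being plain, $u$ then vanishes on it. So $u\oplus v$ is full.

For NEG, let $A,B,C$ be pairwise disjoint, with $u=1_A-1_B$ and $v=1_A-1_C$ in $K$. Put $w=1_A-1_{B\cup C}$. If $u$ or $v$ is full, so is $w$. Otherwise, in each long chain meeting $A\cup B\cup C$, the highest state of this union lies in $A$. If $u$ or $v$ is spread, then $A$ meets every long chain, so $w$ is spread. If both are plain, then $A\neq\emptyset$ and $s_0\notin B\cup C$, so $w$ is plain.

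Finally, let $P$ agree within a factor $D$, and put $W=1-P(\{s_0\})$. Choose a least probable state in each long chain. Together these states have probability at most $W/r$, and they beat $\{s_0\}$. Hence $W>0$ and $P(\{s_0\})<DW/r$.

A least probable long chain, together with $s_0$, beats the union of the other chains. Therefore
$$W(1-1/k)<D\,(W/k+DW/r).$$
Multiplying by $k/W$ gives the claim. ∎

The width is $m=k+1$. Letting $r$ grow shows that the supremum in row (c) is at least $m-2$. All the lower bounds of Theorem 1 are now proved.

## 4 Bounding the Distortion of CP-Relations

Fix a cone $K$ and put $K_0=K\cup\{0\}$. This set is also closed under $\oplus$ for vectors that do not clash.

By duality, a large distortion yields a random vector of $K$ in which every state is much more often $-1$ than $1$. We would like to add independent copies until no entry $1$ remains, which would be a contradiction. There are two obstacles. Clashing copies cannot be added. Moreover, the frequencies of different states may span arbitrarily many scales, so even a slight bias in discarding copies could accumulate without limit.

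We therefore merge three copies at a time, and keep each with exactly the same probability whatever its value. Equalizing acceptance probabilities is an idea from contention resolution (Feige and Vondrák, 2006). Repairing one faulty copy by two others goes back to von Neumann (1956).

### 4.1 Merging Three Random Comparisons

Set $\delta=10^{-5}$, $p=1-5\delta$ and $\lambda=3p$, so that $2.9<\lambda<3$.

A *stage* is a pair $(V,G)$, where $V$ is a random element of $K_0$ and $G$ is an event of the same probability space. Informally, $G$ records that the last merge went well. For each state $s$, put
$$a_s=\Pr[V_s=1],\qquad \beta_s=\Pr[V_s=-1],$$
$$x_s=\Pr[G,\ V_s=1],\qquad y_s=\Pr[G,\ V_s\ne-1].$$
The stage is *sound* if $\Pr[\text{not }G]\le\delta$ and $\sum_sa_sx_s\le\delta^3$.

**Lemma 1** *Every sound stage has a successor $(V',G')$ with $\Pr[\text{not }G']\le\delta$ such that, at every state,*
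$$a'\le\lambda a,\tag{1}$$
$$\beta'\ge\lambda\beta-3\beta^2-6a\beta,\tag{2}$$
$$x'\le6ay,\tag{3}$$
$$y'\le y^3+18\delta y+6ay+3x.\tag{4}$$

**Proof.** *Selection.* For a fixed vector $v$, let $c(v)=\Pr[G,\ V\text{ clashes with }v]$. A union bound gives
$$\mathbb E\,c(V)\le\sum_sa_sx_s\le\delta^3.$$
Call $v$ *wide* if $c(v)>\delta$. By Markov's inequality, $V$ is wide with probability at most $\delta^2$. A fixed vector that is not wide clashes with $V$ with probability at most $c(v)+\delta\le2\delta$.

Take three independent copies $(V^i,G^i)$. Copy $i$ is *free* if both of the following hold:

- neither of the other copies is wide;
- $V^i$ is wide, or it clashes with neither of the other copies.

If two copies are free, then neither is wide, so they do not clash. For every $v$, the probability $f(v)$ that copy $i$ is free given $V^i=v$ satisfies
$$f(v)\ge1-2\delta^2-4\delta\ge p.$$

Draw independent uniform variables $\xi_1,\xi_2,\xi_3$ in $[0,1]$. Copy $i$ is *kept* if it is free and $\xi_i\le p/f(V^i)$. Thus
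$$\Pr[\text{copy } i\text{ is kept}\mid V^i=v]=p\quad\text{for every }v.\tag{5}$$

*The event $G'$.* Copy $i$ is *good* if $G^i$ holds and $\xi_i\le p$. The copies are good independently, and each fails to be good with probability at most $6\delta$. Let $G'$ be the event that no copy is wide, no two copies clash, and at least two copies are good. On $G'$ all copies are free, so all good copies are kept.

Two given copies clash with probability at most $\delta^2+2\delta^3$. The first term covers the case where $G$ fails for both, and the second bounds $2\,\mathbb E\,c(V)$. Consequently
$$\Pr[\text{not }G']\le3\delta^2+3(\delta^2+2\delta^3)+3(6\delta)^2\le\delta.$$

*The vector $V'$.* Replace the copies that are not kept by $0$, and list the three resulting vectors as $W^1,W^2,W^3$. On $G'$, choose the listing so that the first and last are good copies. Put
$$V'=(W^1\oplus W^2)\oplus W^3.$$
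Kept copies do not clash, and $\oplus$ creates no new entry $1$. So $V'$ is defined and lies in $K_0$.

At a state $s$, at most one kept copy equals $1$. Three rules follow.

- (R1) If some kept copy equals $-1$ and none equals $1$, then $V'_s=-1$.
- (R2) If $V'_s=1$, then some kept copy equals $1$ and none equals $-1$.
- (R3) If $W^1_s=W^3_s=-1$, then $V'_s=-1$.

*The estimates.* Inequality (1) follows from (R2) and (5).

By (5) and Bonferroni's inequality, some kept copy equals $-1$ at $s$ with probability at least $3p\beta-3\beta^2$. The probability that one copy equals $-1$ and another equals $1$ is at most $6a\beta$. Now (R1) gives (2).

Suppose $G'$ holds and $V'_s=1$. Some copy equals $1$ at $s$. Another copy is good, hence kept, and so differs from $-1$ by (R2). A union bound over the six ordered pairs of copies gives (3).

Finally, suppose $G'$ holds and $V'_s\ne-1$. There are two cases.

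If no kept copy equals $1$ at $s$, then by (R1) every good copy differs from $-1$. Either all three copies are good or exactly two are. So this case has probability at most $y^3+3\cdot6\delta\,y^2$.

If some kept copy equals $1$ at $s$, note that by (R3) some good copy differs from $-1$. Either that good copy equals $1$, or another copy does. So this case has probability at most $3x+6ay$. Adding the two cases gives (4). ∎

### 4.2 Iterating across Scales

The next lemma restricts only the number of states at each scale of frequency. This is why the final bounds can be independent of $|S|$.

**Lemma 2** *Let $V$ be a random element of $K_0$, not almost surely zero, and put $b_s=\Pr[V_s=-1]$. Suppose that:*

- *$\Pr[V_s=1]\le\rho\,b_s$ for every state $s$;*
- *for every $\theta>0$, at most $N$ states satisfy $\theta\le b_s<3\theta$.*

*Then $N\rho^2>10^{-20}$.*

**Proof.** Suppose $N\rho^2\le10^{-20}$. Every vector of $K$ has an entry $1$, so some $b_s$ is positive. Hence $N\ge1$ and $\rho\le10^{-10}$. Replacing $V$ by $0$ with probability $3/4$ preserves the hypotheses, so we may assume $b_s\le1/4$ for all $s$.

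For $b_s>0$, let $j_s$ be the least $j\ge0$ with $\lambda^jb_s\ge1/4$. Then $1/4\le\lambda^{j_s}b_s<3/4$, so at most $N$ states share any one value of $j_s$.

Stage 0 consists of $V$ and the sure event. We prove by induction that Lemma 1 can be applied indefinitely. Suppose all stages before $J$ are sound, so that stages $0,\dots,J$ are defined. We must show that stage $J$ is sound.

A state with $b_s=0$ has $a_s=0$ at every stage, by (1). Fix a state with $b_s>0$, and let subscripts now denote stages. Put $u_j=\lambda^jb_s$. By (1),
$$x_j\le a_j\le\rho u_j\le\rho\lambda^{j-j_s}\qquad(j\le J).\tag{6}$$
We claim that
$$y_j\le100\cdot18^{-(j-j_s)}\qquad(j_s\le j\le J).\tag{7}$$
In proving (7) we may assume $j_s\le J$.

*Growth of $\beta$.* We first show that $\beta_j\ge3/16$ for some $j\le j_s$. Suppose this fails for all $j<j_s$. Then $\beta_j\ge u_j-u_j^2$ for all $j\le j_s$, by induction on $j$. Indeed $\beta_0=u_0$. For $j<j_s$ we have $a_j\le\rho$, so the right side of (2) increases with $\beta$ on $[0,3/16]$. Therefore
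$$\beta_{j+1}\ge\lambda u_j-(\lambda+3+6\rho)u_j^2\ge u_{j+1}-u_{j+1}^2.$$
As $u_{j_s}\in[1/4,3/4]$, we obtain $\beta_{j_s}\ge3/16$.

*Decay of $y$.* At a sound stage $x^2\le ax\le\delta^3$, whence $a\le x+\delta\le2\delta$. Put $z=y+100x$. Then (3) and (4) give
$$z'\le y^3+1230\,\delta y+3x\le z^3+0.03z.\tag{8}$$

At the stage $j\le j_s$ found above, $z_j\le13/16+100\rho\le0.82$. By (8) this bound persists up to stage $j_s$. The next three values of $z$, as far as they are defined, are at most $0.58$, $0.213$ and $0.017$. Each later step divides $z$ by at least 18. Since $0.017<100/18^3$, claim (7) follows.

*Soundness of stage $J$.* Put $i=J-j_s$. If $i\le0$, then (6) gives $a_Jx_J\le\rho^22^i$. If $i\ge1$, then (3), (6) and (7) give
$$a_Jx_J\le\rho\,3^i\cdot6\rho\,3^{i-1}\cdot100\cdot18^{-(i-1)}=3600\,\rho^22^{-i}.$$
Each value of $i$ occurs for at most $N$ states. The sum over all states is thus at most $3602N\rho^2\le\delta^3$. So stage $J$ is sound, and the induction is complete.

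*The contradiction.* By (7), at a sufficiently late stage the sum of $y_s$ over the states with $b_s>0$ is less than $1-\delta\le\Pr[G]$. With positive probability, the vector of that stage equals $-1$ at all these states. Almost surely it has no entry $1$ at the other states. Thus $K_0$ contains a nonzero vector with no entry $1$, which is impossible. ∎

### 4.3 From Scales to Ties

We now prove the upper bounds of Theorem 1. Let $K$ be the cone of a CP-relation, and suppose that no probability agrees with it within a factor $D\ge1$.

Apply the minimax theorem to the payoff $D\,P(\{v=1\})-P(\{v=-1\})$, for $v\in K$. It yields a probability distribution $\mu$ on $K$ such that
$$D\,\mu(v_s=1)\le\mu(v_s=-1)\qquad\text{for all }s.\tag{9}$$

**Row (a).** Lemma 2 applies to $\mu$ with $\rho=1/D$ and $N=n$. Hence $D<10^{10}\sqrt n$.

**Row (d).** We use COM to spread the frequencies over different scales. Proceeding downwards in the basic order, define
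$$b_t=\mu(v_t=-1)+\frac1D\sum_{s>t}b_s.\tag{10}$$
For each nonminimal state $s$, COM puts the vector $1_{\{s\}}-1_{\{t:\,t<s\}}$ in $K$. Add to $\mu$ a mass $b_s/D$ at this vector.

The resulting measure gives mass exactly $b_t$ to $\{v_t=-1\}$. By (9), it gives mass at most $2b_t/D$ to $\{v_t=1\}$. Normalizing it multiplies all masses by one constant. So Lemma 2 applies with $\rho=2/D$, and with $N$ the largest size of a set
$$X=\{s:\theta\le b_s<3\theta\},\qquad\theta>0.$$

Fix such a set. By (10), each state of $X$ is below fewer than $3D$ states of $X$. Therefore
$$|\{s\in X:s\ge t\}|\le4D\qquad(t\in X).\tag{11}$$
By Dilworth's theorem, $X$ is the union of at most $m$ disjoint chains. Applying (11) to the lowest state of each chain gives
$$|X|\le4mD.\tag{12}$$

To use parallelism, consider those chains $\Gamma$ of the decomposition that have more than $\ell$ states. Let $\mathrm{lo}(\Gamma)$ be the lowest state of $\Gamma$, and $\mathrm{hi}(\Gamma)$ its $(\ell+1)$st state from the bottom. Exactly $w_\Gamma=|\Gamma|-\ell$ states of $\Gamma$ are at or above $\mathrm{hi}(\Gamma)$. Put $W=\sum_\Gamma w_\Gamma$.

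For two such chains, the lowest $\ell+1$ states of one are not all tied with the lowest $\ell+1$ states of the other. Hence $\mathrm{lo}(\Gamma)\le\mathrm{hi}(\Gamma')$ or $\mathrm{lo}(\Gamma')\le\mathrm{hi}(\Gamma)$. This also holds when $\Gamma=\Gamma'$. Bounding each inner sum by (11), we get
$$\frac{W^2}2\le\sum_\Gamma w_\Gamma\sum_{\Gamma':\ \mathrm{lo}(\Gamma)\le\mathrm{hi}(\Gamma')}w_{\Gamma'}\le4DW.$$
It follows that
$$|X|\le\ell m+W\le\ell m+8D.\tag{13}$$

Lemma 2, together with (12) and (13), now gives
$$10^{-20}<\min\left(\frac{16m}D,\ \frac{4\ell m}{D^2}+\frac{32}D\right).$$
This is false for $D=10^{22}m$, and it is false for $D=10^{22}\sqrt{\ell m}$. So some probability agrees within the smaller of these two factors, as row (d) asserts.

**Rows (b) and (c).** NEG implies COM. Row (b) is then the case $\ell=1$ of the bound just proved. Row (c) follows from (12), which does not use parallelism. This completes the proof of Theorem 1. ∎

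## 5 Conclusion

The representation theorem of Dubois and Fargier does not extend from weak orders to CP-relations, even under the full negligibility axiom and even up to a constant factor. What extends is an approximate form, whose error is controlled by the ties among states. With at most $m$ pairwise tied states, the worst factor has order $\sqrt m$ for interval orders and order $m$ for arbitrary partial orders.

Two questions remain open. Our upper constants are not optimized, while the examples give $(1-o(1))\sqrt m$ for projective planes with $m$ points and $m-2$ for long chains. We do not know whether these examples are asymptotically extremal. Also, the full dependence on parallelism is settled only under COM. Under NEG we have determined the bounded and the unrestricted cases, and the rate between them may differ from that of row (d).
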